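# Completing the Dummies: A Short Proof That Virtual Dummy Selection Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual dummies let real predictors compete against synthetic null variables without storing a dummy matrix. The main theorem of Koka, Machkour, Palomar and Muma (2026) says that the resulting trajectory has exactly the law it would have with explicit Gaussian or spherical dummies. Their proof computes the conditional law of the explicit dummies given the selection history. We prove the full theorem without that law. Halt the virtual run and complete every dummy: the law of the resulting matrix does not depend on the halting step, and explicit selection on it repeats the virtual run. The only distributional input is the splitting of a random vector along one fixed axis. We also revisit their second theorem, on pathwise universality. We show that it fails as printed and give short proofs of two repaired forms.

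## 1 Introduction

In 1959, Muller published a two-page recipe for drawing a uniform point on a sphere: normalize a Gaussian vector. A year later, Efroymson (1960) described stepwise regression for digital computers. The two ideas now work together in the T-Rex selector (Machkour et al., 2025), which controls the false discovery rate (FDR) by running forward selection on a design padded with random columns, called *dummies*.

Given a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$, T-Rex appends a matrix $D=(d_1,\dots,d_L)$ of independent dummies. In genomic applications this matrix is too large to store. Koka et al. (2026) therefore sample only the projections that the selector asks for, and build a full dummy only when it is selected. Their main result, Theorem 1 of their paper, is that this shortcut leaves the law of the entire trajectory unchanged.

Their proof starts from the explicit matrix and asks what remains random after $k$ steps. It finds the conditional law of an unselected dummy from the uniqueness of the measure invariant under the stabilizer of a random subspace. It also needs the unselected dummies to remain conditionally independent, although each selection has compared them all. It then derives the transition kernels and matches them with those of the sampler.

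We start from the sampler, whose draws are independent by construction, and build an explicit matrix from it. A dummy is completed by the same formula whether the selector asks for it or we do. Once all dummies are completed, the latest selection is therefore irrelevant, and the last step can be undone by an identity about one fixed axis.

### 1.1 Contributions

1. **Exactness by completion.** We prove the equivalence theorem for both base laws and every measurable selection rule (Theorem 1). The proof uses no conditional uniformity lemma, no conditional independence of explicit dummies and no adaptive Dirichlet law. It allows arbitrary adaptive directions and gives a coupling under which the two runs coincide.
2. **Universality by fixing the path.** The universality theorem of Koka et al. is false under its printed hypotheses (Appendix A). We prove its conclusion when ties are also excluded in the limit (Theorem 2). For the standard selectors we give a version with no assumption on ties (Proposition 1). Theorem 1 does not depend on this part.

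### 1.2 Related Work

We know of no proof of the equivalence theorem other than the original one. Mehler et al. (2026) apply the theorem to generalized linear and Cox models, and Koka and Muma (2026) build on it for dependent designs. Neither paper reproves it.

Drawing randomness only when it is needed is the principle of deferred decisions (Motwani and Raghavan, 1995), known as lazy sampling in cryptography (Bellare and Rogaway, 2006). Sun et al. (2019) use rotational invariance to remove adaptivity from matrix–vector queries. The closest argument to ours is that of Lu (2021). He simulates dynamics on Gaussian and Haar matrices and shows that a completed matrix, represented through Householder reflectors, has the correct law after each iteration. The plan of tracking a completed matrix is taken from there. His ensembles are orthogonally invariant on both sides, which a matrix of independent spherical columns is not. Our version works column by column and needs no reflectors.

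In Section 4, the use of a weighted central limit theorem follows Koka et al. Treating selection paths one at a time is standard in selective inference (Tibshirani et al., 2016). So is reducing a selector to finitely many inner products before taking limits (Tibshirani et al., 2018).

### Notation

Let $H=\{x\in\mathbb R^n:\mathbf 1^\top x=0\}$ and $m=n-1$, and let $I_H$ be the orthogonal projector onto $H$. Dummy $\ell$ has index $p+\ell$ in the augmented design $(X\ D)$. We write $\overset d=$ for equality in law and $\Rightarrow$ for convergence in law.

## 2 Preliminaries

The response and the predictors lie in $H$ and are fixed. Random data independent of the dummies are covered by fixing their value. The base law $\Psi$ of a dummy is one of the following:

- **(G)** the standard Gaussian law on $H$;
- **(S)** the uniform law on the unit sphere of $H$.

### 2.1 The Record of a Forward Selector

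A selector runs for $K\le m$ steps and keeps a *record* of everything it has computed or received. Initially the record is $(X,y)$ and all dummies are *unrealized*. Step $k$ has three parts.

1. The selector chooses a unit vector $e_k\in H$ orthogonal to $e_1,\dots,e_{k-1}$.
2. It receives a number $\alpha_{k\ell}$ for each unrealized dummy $\ell$.
3. It chooses an index $J_k\in\{1,\dots,p+L\}$, or passes. If $J_k=p+\ell$ for an unrealized $\ell$, it receives a vector $d_\ell$, and $\ell$ is *realized* from then on.

Each choice is a Borel function of the current record. By the Doob–Dynkin lemma, this is the hypothesis of Koka et al. that the selection rule is $\mathcal F_k$-measurable.

They take $e_1=y/\|y\|$ and obtain $e_{k+1}$ from column $J_k$ by Gram–Schmidt. Our description also allows score directions, and passing allows several directions per selection. A run that stops early is padded with passes. Active sets, residuals, correlations and stopping times are all functions of the final record.

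### 2.2 Explicit and Virtual Dummies

The *augmented* procedure takes a matrix $D\in H^L$. It supplies $\alpha_{k\ell}=\langle d_\ell,e_k\rangle$ and the requested columns of $D$. Its final record is a Borel function $\mathcal T(D)$.

The *virtual* procedure (Koka et al., 2026, Algorithms 1 and 2) has no matrix. In case (G) it draws $\alpha_{k\ell}\sim\mathcal N(0,1)$. In case (S) it sets

$$
\alpha_{k\ell}=R_{k-1,\ell}\,S_{k\ell}\sqrt{U_{k\ell}},\qquad R_{k\ell}=\Big(1-\sum_{i\le k}\alpha_{i\ell}^2\Big)^{1/2},\tag{1}
$$

where $S_{k\ell}$ is a fair sign and $U_{k\ell}\sim\mathrm{Beta}(\frac12,\frac{m-k}2)$. To realize dummy $\ell$ at step $k$, it sets

$$
d_\ell=\sum_{i\le k}\alpha_{i\ell}e_i+w_{k\ell},\qquad w_{k\ell}\in W_k:=H\cap\{e_1,\dots,e_k\}^\perp.\tag{2}
$$

Here $w_{k\ell}$ is the projection onto $W_k$ of a fresh standard Gaussian vector, rescaled to length $R_{k\ell}$ in case (S). For $k=m$, read $U_{m\ell}=1$ and $w_{m\ell}=0$.

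Each pair $(k,\ell)$ has its own random inputs, and all inputs are independent. We call the final record $\mathcal T_{\rm vd}$.

## 3 Completion of Virtual Dummies

### 3.1 Splitting Along One Axis

Rotational invariance enters only through the following classical fact, in which nothing is adaptive.

**Lemma 1 (One-axis splitting).** *Fix a subspace $W$ of dimension $q\ge1$, a unit vector $e\in W$ and $r\ge0$. Put $W'=W\cap e^\perp$.*

- **(G)** *If $z\sim\mathcal N(0,1)$ and $h$ is an independent standard Gaussian vector in $W'$, then $ze+h$ is standard Gaussian in $W$.*
- **(S)** *Let $S$ be a fair sign, $U\sim\mathrm{Beta}(\frac12,\frac{q-1}2)$, and $u$ a uniform unit vector in $W'$, all independent. For $q=1$, read $U=1$ and $u=0$. Then $rS\sqrt U\,e+r\sqrt{1-U}\,u$ is uniform on the sphere of radius $r$ in $W$.*

*Proof.* See Appendix B.

### 3.2 Distributional Equivalence

For $0\le k\le K$, let $D_k$ be the matrix obtained by halting the virtual procedure after step $k$ and realizing *every* remaining dummy by (2). These matrices serve only the analysis.

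**Theorem 1 (Exactness of virtual dummies).** *For either base law and every selector,*

$$
D_K\sim\Psi^{\otimes L}\qquad\text{and}\qquad\mathcal T_{\rm vd}=\mathcal T(D_K).
$$

*In particular, the virtual and augmented trajectories have the same law.*

*Proof.* See Appendix B.

The matrix $D_0$ is an ordinary dummy matrix. The matrices $D_{k-1}$ and $D_k$ differ only in whether the missing part of each dummy is drawn at once or with its $e_k$-coordinate first. By Lemma 1 this does not affect the law.

**Remark 1 (The conditional law as a by-product).** Apply the theorem with $K=k$. It shows that, given the record of $k$ augmented steps, the unrealized dummies are independent and distributed as in (2). The two facts on which the original proof rests are thus consequences of ours.

## 4 Asymptotic Analysis

Now fix $K,L,p$ and let $n\to\infty$, with $(X,y)$ depending on $n$. Let $\delta_1,\dots,\delta_L\in\mathbb R^n$ have i.i.d. entries from a fixed law $\mu$ with mean $0$ and variance $1$. Put

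$$
d_\ell=I_H\delta_\ell/\rho_\ell,\qquad\rho_\ell=\|I_H\delta_\ell\|/\sqrt n.
$$

The law of large numbers gives $\rho_\ell\to1$ in probability, so the event $\rho_\ell=0$ can be ignored.

We run the augmented procedure with Gram–Schmidt directions. If a column lies in the span of the earlier directions, the next direction is a fixed Borel function of those directions. The *path* $J=(J_1,\dots,J_K)$ consists of distinct indices.

Theorem 2 of Koka et al. asserts that $J$ has a limit law, the same for $\mu$ as for $\mathcal N(0,1)$. It has three hypotheses: the directions are delocalized (D), there are almost surely no ties at each $n$ (GP), and deleting unselected dummies does not change the run (Sel). The proof uses (GP) to exclude ties *in the Gaussian limit*. That inference is invalid, and Appendix A gives a counterexample to the statement. We therefore assume the limiting property directly.

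Let $A=(\langle d_\ell,e_k\rangle)\in\mathbb R^{K\times L}$. For a path $j$, put $t_\ell(j)=k$ if $j_k=p+\ell$, and $t_\ell(j)=K$ if $p+\ell$ does not occur in $j$. The entries *revealed along $j$* are those with $k\le t_\ell(j)$.

**Assumption 1.**

- **(D) Delocalization.** Under $\mu$, $\max_{k\le K}\|e_k\|_\infty\to0$ in probability.
- **(LGP) Limiting general position.** For each path $j$ there is a continuous function $\Delta_j:\mathbb R^{K\times L}\to[0,\infty)$ that does not depend on $n$ and reads only the entries revealed along $j$. The sets $C_j=\{\Delta_j=0\}$ have pairwise Lebesgue-null intersections. Under both $\mu$ and $\mathcal N(0,1)$, $\Delta_J(A)\to0$ in probability.

One may think of $\Delta_j$ as the amount by which the limiting scores of $j_1,\dots,j_K$ fall short of the best available scores. Overlaps of the sets $C_j$ are then limiting ties.

Condition (LGP) covers the setting of a continuous mapping argument. Suppose that $J=\psi(A)$ with probability tending to one, for a fixed, almost everywhere continuous selection rule $\psi$ that reads only revealed entries. Then one can take $\Delta_j=\min\{1,\operatorname{dist}(\cdot,\{\psi=j\})\}$.

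**Theorem 2 (Pathwise universality).** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{K\times L}$. Under Assumption 1, for both $\mu$ and $\mathcal N(0,1)$,*

$$
\mathbb P(J=j)\to\gamma(C_j)\qquad\text{for every path }j.
$$

*Proof.* See Appendix B.

Along a prescribed path, each dummy is projected only onto directions built from dummies selected before it. The ordinary central limit theorem therefore applies to one dummy after another. This replaces the three conditional limit lemmas and the induction of the original argument, and (Sel) is not needed.

Alternatively, one can strengthen (D) and assume nothing about ties. Call a selector *algebraic* if its path is a fixed function of the signs of finitely many fixed polynomials in the Gram matrix of $(y,X,D)$. Least angle regression, orthogonal matching pursuit (OMP) and forward stepwise regression are algebraic when ties are broken by index. Indeed, their choices require only finitely many arithmetic operations and comparisons on inner products.

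**Proposition 1 (Algebraic selectors).** *Suppose that the largest diagonal entry of the projector onto $\operatorname{span}(X,y)$ tends to zero. Then, for every algebraic selector, the total variation distance between the laws of $J$ under $\mu$ and under $\mathcal N(0,1)$ tends to zero.*

*Proof.* See Appendix B.

## 5 FDR Control with Virtual Dummies

For fixed $L$, T-Rex computes its selected set from the records of $B$ runs that are independent given $(X,y)$. By Theorem 1, these records have the same joint law under both implementations. The virtual and explicit versions of T-Rex therefore have the same FDR and power for every $B$, and any FDR bound for one holds for the other.

## 6 Conclusion

The exactness of virtual dummies follows from one fixed-axis identity, because completing all dummies makes the latest selection irrelevant. No regularity of the selection rule beyond measurability is needed. Universality does need further assumptions, and under either of the two given here it reduces to the ordinary central limit theorem.

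## Appendix A: Scope of Universality

We show that (D), (GP) and (Sel) do not imply universality, even for OMP. Take $p=K=2$ and $L=1$, and let $\mu$ be either standard normal or uniform on $[-\sqrt3,\sqrt3]$.

Put $w=(1,-1,0,\dots,0)^\top/\sqrt2$. Choose orthonormal $u,v\in H$ that vanish in the first two coordinates and satisfy $\|u\|_\infty,\|v\|_\infty\to0$. For a constant $c>0$ and large $n$, set

$$
y=u,\qquad x_1=(1+c/n)u+b_1v+w,\qquad x_2=(1-c/n)u+b_2v-w,
$$

where $b_1,b_2>0$ give both columns norm $\sqrt n$. Then $b_1-b_2=O(n^{-3/2})$.

All three hypotheses hold for both laws. The direction $e_2$ is proportional to $b_1v+w$ or to $d-\langle d,u\rangle u$, and $\|d\|_\infty/\sqrt n\to0$ in probability, which gives (D). A tie forces a nonzero polynomial in the raw dummy entries to vanish, which gives (GP). OMP always satisfies (Sel).

The dummy enters first when $|\langle d,u\rangle|>1+c/n$. The residual is then $r=u-\langle d,u\rangle d/n$. Both $\langle x_1,r\rangle$ and $\langle x_2,r\rangle$ tend to $1$ in probability, and

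$$
\tfrac n2\langle x_1-x_2,r\rangle=c-\langle d,u\rangle\langle d,w\rangle+o_P(1).
$$

By (CLT) in Appendix B, $(\langle d,u\rangle,\langle d,w\rangle)\Rightarrow(Z,V)$. Here $V=(\xi-\xi')/\sqrt2$, and $Z\sim\mathcal N(0,1)$ and $\xi,\xi'\sim\mu$ are independent. Hence

$$
\mathbb P\big(J=(3,2)\big)\to\mathbb P(Y>c),\qquad Y=ZV\,\mathbf 1\{|Z|>1\}.
$$

The variable $Y$ is symmetric, and its fourth moment is a fixed positive multiple of $\mathbb E\xi^4+3$. Since $\mathbb E\xi^4$ is $3$ for one law and $9/5$ for the other, the two limits differ for some $c>0$.

## Appendix B: Proofs

The first two proofs make up the whole argument for the equivalence theorem. The other two concern Section 4.

**Proof of Lemma 1.** Part (G) is immediate in an orthonormal basis of $W$ that begins with $e$. Part (S) is clear for $q=1$.

For $q\ge2$, take $g=ze+h$ as in (G). The variables $S=\operatorname{sign}z$, $z^2\sim\chi^2_1$, $\|h\|^2\sim\chi^2_{q-1}$ and $u=h/\|h\|$ are independent. With $U=z^2/(z^2+\|h\|^2)$, the triple $(S,U,u)$ therefore has the stated law. The vector in (S) equals $rg/\|g\|$, which is uniform. ∎

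**Proof of Theorem 1.** Formula (2) with $k=0$ gives $D_0\sim\Psi^{\otimes L}$. We show that $D_k\overset d=D_{k-1}$ for $1\le k\le K$.

The inputs are independent, so by Fubini's theorem we may fix the draws made during steps $1,\dots,k-1$. This fixes $e_1,\dots,e_k$ and all numbers supplied so far. It also fixes the columns already realized, which the two matrices share. Each other column $\ell$ is the fixed vector $\sum_{i<k}\alpha_{i\ell}e_i$ plus

$$
w_{k-1,\ell}\quad\text{in }D_{k-1},\qquad\qquad\alpha_{k\ell}e_k+w_{k\ell}\quad\text{in }D_k.
$$

The second expression is the same whether $\ell$ is realized in step $k$ or in the completion that follows, so $J_k$ plays no role. Within each matrix these vectors are independent, because each is computed from its own unused inputs. The two expressions have the same law by Lemma 1, with $W=W_{k-1}$, $e=e_k$ and, in case (S), $r=R_{k-1,\ell}$. Thus $D_k\overset d=D_{k-1}$, and so $D_K\sim\Psi^{\otimes L}$.

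Finally, column $\ell$ of $D_K$ has the form (2), where $k$ is the last step at which a number $\alpha_{k\ell}$ was supplied. Since $w_{k\ell}\perp e_1,\dots,e_k$, we have $\langle d_\ell,e_i\rangle=\alpha_{i\ell}$ for all $i\le k$. Every number and vector supplied in the virtual run is therefore the one that the augmented procedure supplies from $D_K$. The selector is deterministic, so $\mathcal T_{\rm vd}=\mathcal T(D_K)$. ∎

The remaining proofs use the following case of the Lindeberg–Feller theorem (Durrett, 2019, Section 3.4).

> **(CLT)** Let $\xi_i$ be i.i.d. centered random vectors with identity covariance. If deterministic vectors $q_{ni}$ satisfy $\sum_{i\le n}\|q_{ni}\|^2=\sigma^2$ and $\max_i\|q_{ni}\|\to0$, then $\sum_{i\le n}\langle q_{ni},\xi_i\rangle\Rightarrow\mathcal N(0,\sigma^2)$.

**Proof of Theorem 2.** Work first under $\mu$. By (D), choose $\varepsilon_n\to0$, with $\varepsilon_n\ge\lfloor n/K\rfloor^{-1/2}$, such that $\Omega_n=\{\max_k\|e_k\|_\infty\le\varepsilon_n\}$ has probability tending to one. Call a matrix *flat* if its columns are orthonormal and its entries are at most $\varepsilon_n$ in absolute value. Normalized indicators of disjoint blocks give flat matrices with up to $K$ columns.

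Fix a path $j$, write $t_\ell=t_\ell(j)$, and list the dummies so that $t_1\le\dots\le t_L$. Let $E_\ell$ be the $n\times t_\ell$ matrix of directions built from $y$ and the columns $j_1,\dots,j_{t_\ell-1}$, whether or not the selector chooses them. If it is not flat, replace it by a fixed flat matrix. In either case $E_\ell$ is a function of $\delta_1,\dots,\delta_{\ell-1}$. Put $Z_\ell=E_\ell^\top\delta_\ell$.

For fixed $s$, (CLT) gives $\mathbb E\exp(\mathrm i\,s^\top E^\top\delta_\ell)\to e^{-\|s\|^2/2}$ along every sequence of deterministic flat matrices $E$. The convergence is therefore uniform over flat $E$. Integrating out $\delta_L,\dots,\delta_1$ in turn yields

$$
\mathbb E\exp\Big(\mathrm i\sum_\ell s_\ell^\top Z_\ell\Big)\to\prod_\ell e^{-\|s_\ell\|^2/2}.\tag{3}
$$

Since $\rho_\ell\to1$, the array $Z'=(Z_\ell/\rho_\ell)_\ell$ converges in law to a standard Gaussian array.

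On $\Omega_n\cap\{J=j\}$ no matrix was replaced, so $Z'$ consists of the entries of $A$ revealed along $j$. By (LGP), for every $\eta>0$,

$$
\mathbb P(J=j)\le\mathbb P\big(\Delta_j(Z')\le\eta\big)+o(1).
$$

The portmanteau theorem, followed by $\eta\downarrow0$, gives $\limsup_n\mathbb P(J=j)\le\gamma(C_j)$. There are finitely many paths, and $\sum_j\gamma(C_j)\le1$ because the overlaps are null. Consequently

$$
\liminf_n\mathbb P(J=j)\ge1-\sum_{j'\ne j}\gamma(C_{j'})\ge\gamma(C_j).
$$

For Gaussian entries take $\varepsilon_n=1$. Then (3) is an equality for every $n$, and the rest of the proof is unchanged. ∎

**Proof of Proposition 1.** It suffices to find, within any subsequence, a further subsequence along which the two path laws have a common limit. We may thus assume that $\operatorname{span}(X,y)$ has constant dimension. Let $(f_a)$ be an orthonormal basis of this span. By hypothesis, $\max_a\|f_a\|_\infty\to0$.

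Let $V_n$ list the numbers $\langle d_\ell,f_a\rangle$ and, for $\ell<\ell'$, the numbers $n^{-1/2}\langle d_\ell,d_{\ell'}\rangle$. The vectors

$$
\xi_i=\big((\delta_{i\ell})_\ell,\ (\delta_{i\ell}\delta_{i\ell'})_{\ell<\ell'}\big)
$$

are i.i.d. and centered, with identity covariance. By (CLT) and the Cramér–Wold device, the analogue of $V_n$ formed from the raw vectors $\delta_\ell$ converges to a standard Gaussian vector $Z$. Centering and normalizing change it by $o_P(1)$. Hence $V_n\Rightarrow Z$ under both laws.

Since $\|d_\ell\|^2=n$, the Gram matrix of $(y,X,D)$ is an affine function of $V_n$, with deterministic coefficients that do not involve $\mu$. So $J$ is a fixed function of the signs of finitely many polynomials $P_{n,r}(V_n)$ of bounded degree.

Pass to a subsequence along which each $P_{n,r}$ either is always the zero polynomial or, after division by its largest absolute coefficient, converges to a nonzero polynomial $P_r$. The rescaled values of the latter kind converge jointly in law to $(P_r(Z))_r$, and each $P_r(Z)$ is almost surely nonzero. Their signs, and hence $J$, have the same limit law under $\mu$ and under $\mathcal N(0,1)$. ∎
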